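\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[dvipsnames]{xcolor}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=MidnightBlue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{\textbf{A Short Proof of the Exact Recovery Threshold\\ in the Data Block Model}}
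\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many networks, communities leave a trace both in the edges and in data attached to the vertices. The Data Block Model (DBM) describes this situation, and Asadi, Davoodi, Javadi and Parvaresh (2026) expressed its exact recovery threshold through the Chernoff--TV divergence. We give a short proof of this threshold from first principles. Our algorithm sorts the vertices by the entries of one filtered random vector, cuts the sorted list, and iterates a local likelihood update, in time $O(n\log^3 n)$. The analysis needs no partial recovery theorem, graph splitting or Poisson approximation. We prove the converse as originally stated. The achievability statement needs a correction, since it can fail when a symmetry of the model moves communities with identical connectivity profiles. We prove it for exactly those graph parameters for which it is true. For the remaining ones, our algorithm succeeds above the threshold whenever any estimator does.
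\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}
Community detection asks for a hidden partition of the vertices of a network. In the stochastic block model (SBM) with logarithmic degrees, \citet{AS15} showed that the Chernoff--Hellinger (CH) divergence decides whether the whole partition can be found. The Data Block Model \citep{AAV17} adds to each vertex a datum whose law depends on its community. The main result of \citet[Theorems 4.4 and 4.5]{ADJP26} is that the Chernoff--TV divergence then takes over the role of the CH-divergence. Their statement allows any fixed number of communities and data laws that vary arbitrarily with the number of vertices, and it includes a near-linear-time algorithm.

Their proof splits the graph in two and obtains rough labels from the Sphere-comparison algorithm of \citet{AS15}, whose long analysis it imports. It then uses a robust Scheff\'e test to name the communities, and treats degree profiles as Poisson vectors, which are estimated by Stirling's formula. We replace these ingredients by a few elementary lemmas, all proved below.

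\subsection{Further Related Work}
For two communities, thresholds with side information were found by \citet{SN18}, and \citet{GJ24} attain them by entrywise eigenvector analysis. \citet{DFF23} study the information-theoretic problem for several communities under regularity assumptions. For the general SBM without data, the closest argument to ours is that of \citet{YP16}, who follow a trimmed spectral method by $\log n$ rounds of likelihood updates. Recent analyses of such refinements include \citet{LWY26} and \citet{Z26}. These three papers also handle unknown parameters and smaller degrees. They assume positive, distinct connectivity profiles, and they rely on concentration theorems for sparse random matrices and on a geometric clustering step.

Several of our ideas are borrowed. Shrinking an error set by repeated local updates goes back to \citet{AK97}; see also \citet{YP16} and \citet{WLZS21}. \citet{TPBGV15} cluster graphs by applying polynomial filters to random vectors. The passage from discrepancy to operator norm in Lemma~\ref{lem:norm} follows the idea of \citet{BL06}, and gives a weak form of a bound of \citet{FO05} and \citet{LR15}. Lemma~\ref{lem:tilt} is a version of the tilting argument of \citet{SGB67}. Revealing all labels outside a sparse set is the converse strategy of \citet{ABH16}, \citet{AS15} and \citet{ADJP26}. The symmetry between the truth and a posterior sample is known as the Nishimori identity \citep[see][]{DKMZ11}.

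\subsection{Our Contributions}
\begin{enumerate}
\item We prove achievability without citing any result on block models or random matrices. One crude norm bound serves both the initialization and the refinement. The initialization only sorts $n$ numbers, and the divergence enters through one application of Markov's inequality.
\item We prove the converse from Jensen's inequality, applied directly to the Bernoulli edges. Zero entries of the connectivity matrix and Chernoff parameters at the ends of $[0,1]$ need no separate argument.
\item We show that the achievability statement of \citet{ADJP26} is false for certain degenerate graph parameters, which we call exceptional, and true for all others. Parameters with distinct connectivity profiles are never exceptional. Above the threshold our algorithm has asymptotically optimal success probability for all parameters.
\end{enumerate}

\subsection{Paper Organization}
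Section~\ref{sec:model} defines the model and Section~\ref{sec:prelim} proves two general estimates. Section~\ref{sec:main} gives the theorems, the algorithm, the proof of sufficiency and the converse results. Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $L=\log n$. The abbreviation whp means with probability $1-o(1)$, and $n$ is always taken large enough. Constants denoted by $C$ do not depend on $n$. The indicator vector of a set $S$ is $\one_S$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The product Poisson law with mean vector $\bm\mu$ is $\mathcal P_{\bm\mu}$, and $\TV$ is total variation distance. We set $0^0=0$, so that $a^{1-\lambda}b^\lambda$ is continuous in $\lambda\in[0,1]$ for all $a,b\ge0$.

\section{Models and Definitions}\label{sec:model}
Fix $k\ge2$, a probability vector $P=(p_1,\dots,p_k)$ with positive entries, and a symmetric $k\times k$ matrix $\Q$ with nonnegative entries. Put $q=1+\max_{s,t}Q_{st}$. For $s\in[k]$ let $h_s=P^{(n)}_{U|X}(\cdot|s)$ be a law on a finite alphabet. The alphabet and these laws may depend on $n$ in any way.

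\begin{definition}
In the \emph{data block model} $(G,X,U)$, the pairs $(X_v,U_v)$, $v\in[n]$, are independent, with $\Prob(X_v=s,U_v=u)=p_sh_s(u)$. Given these pairs, the graph $G$ contains each edge $vw$, $v\ne w$, independently with probability
\[
M_{vw}=\frac Ln\,Q_{X_vX_w}.
\]
\end{definition}

Let $A$ be the adjacency matrix of $G$. We define the diagonal of $M=M(X)$ by the same formula, so that $M$ has rank at most $k$. For labelings $\sigma,\sigma'\in[k]^n$, write $\sigma\simeq\sigma'$ if $\sigma'=\pi\sigma$ for some $\pi\in\Sym(k)$, acting on each coordinate.

\begin{definition}
An \emph{estimator} is a possibly randomized function $\hat X$ of $(G,U)$, which may depend on the model parameters. Its \emph{success probability} is $\Prob(\hat X\simeq X)$. It achieves \emph{exact recovery} if this probability tends to $1$.
\end{definition}

Running times count arithmetic operations. Logarithms, exponentials, Gaussian samples and evaluations of $h_s(u)$ have unit cost.

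\section{Preliminaries}\label{sec:prelim}

\begin{definition}[CH-divergence \citep{AS15}]
For $s,t\in[k]$ and $\lambda\in[0,1]$, let
\[
\Delta_{st}(\lambda)=\sum_{r}p_r\bigl((1-\lambda)Q_{sr}+\lambda Q_{tr}-Q_{sr}^{1-\lambda}Q_{tr}^{\lambda}\bigr),
\qquad D_+(s,t)=\max_{\lambda\in[0,1]}\Delta_{st}(\lambda).
\]
\end{definition}

The first estimate is known with $\sqrt L$ in place of $L^{3/4}$ \citep{LR15}. The weaker form is enough for us and has a short proof.

\begin{lemma}\label{lem:norm}
Whp all degrees of $G$ are at most $CL$, and $\|A-M\|\le CL^{3/4}$.
\end{lemma}

\begin{proof}
Condition on $X$. Since $\E e^{\deg v}\le n^{2q}$, whp all degrees are at most $(2q+2)L$. Let $B=A-\E A$, which is within $qL/n$ of $A-M$ in norm, and write $B(S,T)=\one_S^\top B\one_T$. We claim that whp, for all $S,T\subseteq[n]$,
\begin{equation}\label{eq:disc}
|B(S,T)|\le CL\min(|S|,|T|),\qquad |B(S,T)|\le C\sqrt L\max(|S|,|T|).
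\end{equation}
The degree bound gives the first inequality. For the second, let $j=\max(|S|,|T|)\ge1$ and $y=\log(en/j)\ge1$. The variable $B(S,T)$ is a sum of at most $j^2$ independent centered Bernoulli variables, with parameters at most $qL/n$ and coefficients $1$ or $2$. Hence
\[
\log\E\exp\Bigl(\pm\frac{y\,B(S,T)}{2\sqrt L}\Bigr)
\le\frac{qj^2}{n}\,L\Bigl(e^{y/\sqrt L}-1-\frac y{\sqrt L}\Bigr)\le\frac{qj^2}{n}\,e^y=eqj,
\]
where the second step compares power series. For $C\ge2eq+6$, the inequality therefore fails with probability at most $2e^{-3jy}$. There are at most $e^{2jy}$ pairs $(S,T)$ with a given $j$, and $\sum_{j=1}^n(j/en)^j=o(1)$. This proves \eqref{eq:disc}.

Now let $x,x'$ be nonnegative vectors of norm at most $1$, with level sets $S_a=\{v:x_v>a\}$ and $T_b=\{v:x'_v>b\}$. Then $x^\top Bx'=\int_0^\infty\!\int_0^\infty B(S_a,T_b)\,da\,db$. Use the second bound in \eqref{eq:disc} where $L^{-1/4}\le a/b\le L^{1/4}$, and the first elsewhere:
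\[
|x^\top Bx'|\le C\bigl(\sqrt L\cdot L^{1/4}+L\cdot L^{-1/4}\bigr)\Bigl(\int_0^\infty a|S_a|\,da+\int_0^\infty b|T_b|\,db\Bigr)\le2CL^{3/4},
\]
as the integrals equal $\|x\|^2/2$ and $\|x'\|^2/2$. Splitting vectors into positive and negative parts gives $\|B\|\le8CL^{3/4}$.
\end{proof}

\begin{corollary}\label{cor:expand}
Fix $\eta>0$ and let $\gamma=(\eta/2q)^2$. Whp, for every $S\subseteq[n]$ with $|S|\le\gamma n$, at most $|S|/2$ vertices have more than $\eta L$ neighbors in $S$.
\end{corollary}

\begin{proof}
The number of such vertices is at most $\|A\one_S\|^2/(\eta L)^2$, and
\[
\|A\one_S\|\le CL^{3/4}\sqrt{|S|}+qL|S|/\sqrt n\le(\tfrac12+o(1))\,\eta L\sqrt{|S|}.\qedhere
\]
\end{proof}

The second estimate says that the Chernoff bound is nearly tight.

\begin{lemma}\label{lem:tilt}
Let $f,g$ be positive functions on a nonempty finite set. Let $\lambda$ minimize $Z(\lambda)=\sum f^{1-\lambda}g^\lambda$ over $[0,1]$, and put $\nu=f^{1-\lambda}g^\lambda/Z(\lambda)$ and $Y=\log(g/f)$. Then
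\[
\sum\min(f,g)\ge Z(\lambda)\exp\bigl(-\sqrt{\Var_\nu Y}\bigr).
\]
\end{lemma}

\begin{proof}
The left side equals $Z(\lambda)\,\E_\nu\exp(-\lambda Y_+-(1-\lambda)Y_-)$, where $Y_\pm=\max(\pm Y,0)$. By minimality, $\E_\nu Y=Z'(\lambda)/Z(\lambda)$ is nonpositive if $\lambda>0$ and nonnegative if $\lambda<1$. Thus $\lambda Y_++(1-\lambda)Y_-\le|Y-\E_\nu Y|$. Apply Jensen's inequality and $\E_\nu|Y-\E_\nu Y|\le\sqrt{\Var_\nu Y}$.
\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{Chernoff--TV divergence}

\begin{definition}[\citealp{ADJP26}]
Let $\bm\mu_s=(p_rQ_{sr})_{r\in[k]}$. The Chernoff--TV divergence between communities $s\ne t$ is $-\log\beta_{st}$, where
\[
\beta_{st}=\sum_u\min_{\lambda\in[0,1]}\sum_{d\in\mathbb Z_+^k}\bigl(h_s(u)\mathcal P_{L\bm\mu_s}(d)\bigr)^{1-\lambda}\bigl(h_t(u)\mathcal P_{L\bm\mu_t}(d)\bigr)^{\lambda}.
\]
Its normalized form is $D_{s,t}=\liminf_{n\to\infty}(-\log\beta_{st})/L$.
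\end{definition}

The convention $0^0=0$ ensures that the minima are attained; taking $0^0=1$ gives the same infima. Summing the exponential series,
\begin{equation}\label{eq:beta}
\beta_{st}=\sum_u\min_{\lambda\in[0,1]}\psi_u(\lambda),\qquad
\psi_u(\lambda)=h_s(u)^{1-\lambda}h_t(u)^\lambda\,n^{-\Delta_{st}(\lambda)}.
\end{equation}
Since $\min(a,b)\le a^{1-\lambda}b^\lambda\le(1-\lambda)a+\lambda b$, it follows that
\begin{equation}\label{eq:sandwich}
n^{-D_+(s,t)}\sum_u\min(h_s(u),h_t(u))\le\beta_{st}\le n^{-D_+(s,t)}.
\end{equation}

\subsection{Exact recovery threshold for the DBM}

Call two distinct communities \emph{twins} if their columns in $\Q$ are equal. A \emph{class} is a maximal set of communities with a common column. For classes $c,c'$, the numbers $Q_{cc'}$ and $D_+(c,c')$ are well defined, and we put $p_c=\sum_{s\in c}p_s$. A \emph{symmetry} is a permutation $\tau$ of the classes with $p_{\tau c}=p_c$ and $Q_{\tau c,\tau c'}=Q_{cc'}$ for all $c,c'$.

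\begin{definition}\label{def:exc}
The pair $(P,\Q)$ is \emph{exceptional} if it has a symmetry $\tau$ such that
\begin{enumerate}[(i)]
\item $\tau$ moves some class that contains twins, and
\item $D_+(c,c')>1$ whenever $c\ne c'$ lie on the same cycle of $\tau$.
\end{enumerate}
\end{definition}

In particular, $(P,\Q)$ is not exceptional if the columns of $\Q$ are distinct, if they are all equal, or if the only symmetry is the identity.

\begin{theorem}[Achievability]\label{thm:ach}
Suppose that $D_{s,t}>1$ for all $s\ne t$. There is an algorithm with running time $O(n\log^3n)$ and the following properties.
\begin{enumerate}[(a)]
\item For every $(P,\Q)$, its success probability is within $o(1)$ of the best possible, and is at least $1/k!-o(1)$.
\item If $(P,\Q)$ is not exceptional, it achieves exact recovery.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
If $D_{s,t}<1$ for some $s\ne t$, then no estimator achieves exact recovery. In fact the best success probability tends to $0$ along a subsequence.
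\end{theorem}

\citet{ADJP26} state achievability with no restriction on $(P,\Q)$. The next result shows that every pair excluded from Theorem~\ref{thm:ach}(b) gives a counterexample to that statement.

\begin{proposition}\label{prop:exc}
If $(P,\Q)$ is exceptional, there are data laws with $D_{s,t}>1$ for all $s\ne t$ under which every estimator has success probability at most $1/2+o(1)$.
\end{proposition}

\begin{example}
Take
\[
P=(\tfrac14,\tfrac14,\tfrac12),\qquad \Q=\begin{pmatrix}9&9&1\\9&9&1\\1&1&9\end{pmatrix}.
\]
Let the datum be $0$ in community $1$, be $1$ in community $2$, and be a fair bit in community $3$. Then $D_{1,2}=\infty$, and $D_{1,3}=D_{2,3}=2$ by \eqref{eq:sandwich}. The graph shows two symmetric halves, each carrying independent fair bits. One half should be split according to its bits, and nothing indicates which.
\end{example}

\begin{remark}[Reduction to the SBM]
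If all $h_s$ are equal, then $D_{s,t}=D_+(s,t)$ by \eqref{eq:sandwich}, and the condition $D_{s,t}>1$ rules out twins. So the arguments below also prove the threshold of \citet{AS15} in the cases of strict inequality.
\end{remark}

\subsection{Algorithm for Exact Recovery}

Let $\kappa\in(0,1)$ be a small constant, chosen in Lemma~\ref{lem:safe}, and put $\tilde Q_{sr}=\max(Q_{sr},\kappa)$. Given a labeling $\sigma$, the \emph{score} of the label $s$ at the vertex $v$ is
\[
\Lambda_v^\sigma(s)=\log h_s(U_v)+\sum_wA_{vw}\log\tilde Q_{s\sigma_w}-L\sum_rp_rQ_{sr}\ \in[-\infty,\infty).
\]
We also use the following polynomial, which suppresses small eigenvalues and keeps the others:
\[
\varphi(x)=x\bigl[1-(1-x^2/q^2)^{\ell}\bigr]^{\lceil L\rceil},\qquad \ell=\lceil L^{1/4}\rceil.
\]

\noindent{\sc Sort, Cut and Refine}\\
\textbf{Inputs:} the graph $G$, the data $U$, the model parameters and $\kappa$.\\
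\textbf{Output:} a labeling in $[k]^n$.
\begin{enumerate}
\item \textbf{Sort.} Draw $\xi\sim N(0,I_n)$ and sort the vertices by the entries of $z=\sqrt n\,\varphi(A/L)\,\xi$.
\item \textbf{Cut.} For each ordering of the classes, cut the sorted list into consecutive blocks in that order, the block of $c$ having $p_cn$ vertices up to rounding. Give each vertex $v$ in the block of $c$ a label $s\in c$ that maximizes $h_s(U_v)$.
\item \textbf{Refine.} Apply to each of these labelings $\lceil\log_2n\rceil$ rounds of the simultaneous update $\sigma_v\leftarrow\arg\max_s\Lambda_v^\sigma(s)$. Let $\mathcal L$ be the resulting list of at most $k!$ labelings.
\item \textbf{Return} a labeling $\sigma\in\mathcal L$ that maximizes $\Prob(X\simeq\sigma\mid G,U)$.
\end{enumerate}

Whp $G$ has $O(nL)$ edges, and we may abort otherwise. Step 1 takes $O(L^{5/4})$ products of $A$ with a vector and one sort. Each round of Step 3 costs $O(nL)$. Step 4 needs at most $(k!)^2$ values of the joint probability of $(X,G,U)$. Each is a function of the community sizes, the edge counts between communities and $n$ data likelihoods. The total time is $O(nL^{9/4})=O(n\log^3n)$.

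\subsection{Proof of Sufficiency}

Assume throughout this subsection that $D_{s,t}>1$ for all $s\neq t$. Fix $\epsilon>0$ such that $\beta_{st}\le n^{-1-2\epsilon}$ for all $s\ne t$ and all large $n$. Given $\delta>0$, call $v$ \emph{safe for $\sigma$} if
\[
\Lambda_v^\sigma(\sigma_v)>\Lambda_v^\sigma(t)+\delta L\qquad\text{for all }t\ne\sigma_v.
\]

\begin{lemma}\label{lem:safe}
There are constants $\delta,\kappa\in(0,1)$ such that $\Prob(v\text{ is not safe for }X)=o(1/n)$.
\end{lemma}

\begin{proof}
Fix $s\ne t$. Let $\rho(u)$ be the probability that $\Lambda_v^X(t)\ge\Lambda_v^X(s)-\delta L$, given $X_v=s$ and $U_v=u$. We must show that $\sum_uh_s(u)\rho(u)=o(1/n)$. Letters with $h_t(u)=0$ contribute nothing, and letters with $h_t(u)>n^2h_s(u)$ contribute at most $n^{-2}$ in total.

Let $u$ be any other letter. Under the conditioning, the pairs $(X_w,A_{vw})$, $w\ne v$, are i.i.d. For $\lambda\in(0,1]$, Markov's inequality applied to $\exp(\lambda\Lambda_v^X(t)-\lambda\Lambda_v^X(s))$ gives
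\[
\rho(u)\le n^{\delta}\Bigl(\frac{h_t(u)}{h_s(u)}\Bigr)^{\lambda}n^{\lambda\sum_rp_r(Q_{sr}-Q_{tr})}
\Bigl(1+\frac Ln\sum_rp_rQ_{sr}\bigl[(\tilde Q_{tr}/\tilde Q_{sr})^\lambda-1\bigr]\Bigr)^{n-1}.
\]
Now $Q_{sr}(\tilde Q_{tr}/\tilde Q_{sr})^\lambda\le Q_{sr}^{1-\lambda}Q_{tr}^\lambda+q\kappa^\lambda$, and $(1+x)^{n-1}\le2e^{nx}$ for $x\ge-1/2$. Hence
\[
h_s(u)\rho(u)\le2n^{\delta+q\kappa^\lambda}\psi_u(\lambda).
\]
Take $\lambda=\max(\lambda_u,\delta)$, where $\lambda_u$ minimizes $\psi_u$. Since $h_t(u)\le n^2h_s(u)$, we have $\psi_u(\lambda)\le n^{2\delta+\omega(\delta)}\psi_u(\lambda_u)$, where $\omega$ is a common modulus of continuity of the functions $\Delta_{st}$. By \eqref{eq:beta},
\[
\sum_uh_s(u)\rho(u)\le n^{-2}+2n^{3\delta+\omega(\delta)+q\kappa^\delta}\beta_{st}.
\]
Choose first $\delta$ and then $\kappa$ so that $3\delta+\omega(\delta)+q\kappa^\delta\le\epsilon$.
\end{proof}

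Thus whp every vertex is safe for $X$. The scores of twins differ only in their first term, so on this event
\begin{equation}\label{eq:twin}
h_{X_v}(U_v)>h_t(U_v)\quad\text{for every $v$ and every twin $t$ of $X_v$.}
\end{equation}
Fix $\eta>0$ so small that $2\eta\log(q/\kappa)\le\delta$, and that $3\eta<\max_rp_r|Q_{sr}-Q_{tr}|$ whenever $s,t$ lie in different classes. Let $\gamma$ be as in Corollary~\ref{cor:expand}. Relabeling one neighbor of $v$ changes each score at $v$ by at most $\log(q/\kappa)$. Therefore:
\begin{equation}\label{eq:stable}
\begin{gathered}
\text{if $v$ is safe for $\sigma$, and $\sigma'$ differs from $\sigma$ on at most $\eta L$ neighbors of $v$,}\\
\text{then $\sigma_v$ is the unique maximizer of $\Lambda_v^{\sigma'}$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:list}
Whp $X\in\mathcal L$.
\end{lemma}

\begin{proof}
On $[-q,q]$, the bracket in the definition of $\varphi$ lies between $1-e^{-\ell x^2/q^2}$ and $\min(1,\ell x^2/q^2)$. So $\varphi(x)\to x$ uniformly on $[-q,q]$, while $|\varphi(x)|\le1/n$ for $|x|\le CL^{-1/4}$.

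Condition on a pair $(X,G)$ that satisfies Lemma~\ref{lem:norm} and has community sizes $(p_s+o(1))n$. By Weyl's inequality, all eigenvalues of $A/L$ lie in $[-q,q]$, and all but at most $k$ have absolute value at most $CL^{-1/4}$. Hence $\varphi(A/L)-M/L$ has norm $o(1)$, and is within $1/n$ in norm of a matrix of rank at most $2k$. Consequently
\[
\|\varphi(A/L)-M/L\|_F\le\sqrt{2k}\cdot o(1)+n^{-1/2}=:\varepsilon_n\to0.
\]

The $v$th entry of $\sqrt n\,(M/L)\xi$ is $\zeta_{X_v}$, where $\zeta_s=n^{-1/2}\sum_wQ_{sX_w}\xi_w$. So $\E_\xi\sum_v(z_v-\zeta_{X_v})^2\le n\varepsilon_n^2$, and whp all but $o(n)$ vertices satisfy $|z_v-\zeta_{X_v}|\le\sqrt{\varepsilon_n}$. The value $\zeta_s$ depends only on the class of $s$. For $s,t$ in different classes, $\zeta_s-\zeta_t$ is Gaussian with variance tending to $\sum_rp_r(Q_{sr}-Q_{tr})^2>0$, so whp $|\zeta_s-\zeta_t|>2\sqrt{\varepsilon_n}$. Apart from $o(n)$ vertices, the sorted list therefore runs through the classes one after another. By \eqref{eq:twin}, the labeling built in Step 2 for this ordering differs from $X$ on $o(n)$ vertices.

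Suppose that a labeling is wrong on a set $S$ with $|S|\le\gamma n$. By \eqref{eq:stable}, after one update it is wrong only at vertices with more than $\eta L$ neighbors in $S$. By Corollary~\ref{cor:expand} there are at most $|S|/2$ of these. After $\lceil\log_2n\rceil$ rounds no error remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(a)]
Since $\xi$ is independent of $(X,G,U)$, Step 4 is the optimal rule among estimators with values in $\mathcal L$. Any estimator can be turned into one of these, by replacing its output with an equivalent member of $\mathcal L$ if there is one and with an arbitrary member otherwise. This lowers its success probability by at most $\Prob(X\notin\mathcal L)=o(1)$. A uniformly chosen member of $\mathcal L$ succeeds with probability at least $1/k!-o(1)$.
\end{proof}

For part (b) it now suffices to exhibit one successful estimator, efficient or not. Let $X'$ be drawn from the posterior law of $X$ given $(G,U)$, conditionally independently of $X$. Exchanging $X$ and $X'$ preserves the law of $(X,X',G,U)$, so everything proved for $X$ also holds for $X'$. Call $\pi\in\Sym(k)$ \emph{admissible} if $p_{\pi s}=p_s$ and $Q_{\pi s,\pi t}=Q_{st}$ for all $s,t$, and $\pi$ fixes every community that has a twin. Let
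\[
T_\pi=\{v:X'_v\ne\pi X_v\}.
\]

\begin{lemma}\label{lem:rough}
If $(P,\Q)$ is not exceptional, then whp $|T_\pi|=o(n)$ for some admissible $\pi$.
\end{lemma}

\begin{proof}
Whp $\|M(X)-M(X')\|\le2CL^{3/4}$ by Lemma~\ref{lem:norm}, and both labelings have community sizes $(p_s+o(1))n$. Call a pair $(a,b)$ \emph{large} if the set $\{v:X_v=a,\,X'_v=b\}$ has at least $nL^{-1/8}$ elements. Let $(a,b)$ and $(a',b')$ be large. Testing the norm bound on the indicators of their two sets gives $|Q_{aa'}-Q_{bb'}|\le2CL^{-1/8}$, and hence $Q_{aa'}=Q_{bb'}$. Every label is the first entry of some large pair and the second entry of some large pair. So columns $a,a'$ of $\Q$ are equal if and only if columns $b,b'$ are. The large pairs thus define a permutation $\tau$ of the classes that preserves $\Q$ and sends the class of $X_v$ to the class of $X'_v$ for all but $o(n)$ vertices. Comparing sizes gives $p_{\tau c}=p_c$, so $\tau$ is a symmetry. If there are no twins, take $\pi=\tau$.

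In general, let $h_c=\sum_{s\in c}p_sh_s/p_c$ be the data law of the class $c$. For each pair $c,c'$ fix a set $E$ of letters attaining $\TV(h_c,h_{c'})$. By Chebyshev's inequality, whp the frequency of $E$ is $h_c(E)+o(1)$ in class $c$ of $X$ and $h_{c'}(E)+o(1)$ in class $c'$ of $X'$. For $c'=\tau c$ these two vertex sets differ in $o(n)$ elements, so $\TV(h_c,h_{\tau c})=o(1)$. Hence $\TV(h_c,h_{c'})=o(1)$ for all $c,c'$ on one cycle of $\tau$. On the other hand, if $c\ne c'$ and $D_+(c,c')\le1$, then \eqref{eq:sandwich} gives
\[
1-\TV(h_c,h_{c'})\le\sum_{s\in c,\,t\in c'}\sum_u\min(h_s(u),h_t(u))\le\sum_{s\in c,\,t\in c'}n\beta_{st}=o(1).
\]
So $\tau$ satisfies (ii) in Definition~\ref{def:exc}, and must therefore fix every class that contains twins. Let $\pi$ be the identity on those classes and agree with $\tau$ on the others. By \eqref{eq:twin} for $X$ and for $X'$, the labels $X_v$ and $X'_v$ are never twins, so $|T_\pi|=o(n)$.
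\end{proof}

\begin{lemma}\label{lem:gap}
For each admissible $\pi$, we have $\Prob(0<|T_\pi|\le\gamma n)=o(1)$.
\end{lemma}

\begin{proof}
Write $T=T_\pi$ and $F_s=\{u:h_s(u)>2h_{\pi s}(u)\}$. Call $v$ \emph{marked} if $U_v\in F_{X_v}$, and let $m$ be the expected number of marked vertices. Call $v$ \emph{atypical} if, for some $r$, its number of neighbors with $X$-label $r$ differs from $p_rQ_{X_vr}L$ by more than $\eta L$. Given $X_v$, the two properties are independent, and the second has probability $O(1/L)$ by Chebyshev's inequality. So the number $R$ of marked atypical vertices has $\E R=O(m/L)$. Define $m'$ and $R'$ in the same way from $(X',\pi^{-1})$. Exchanging $(X,\pi)$ with $(X',\pi^{-1})$ leaves $T$ unchanged, so we may assume $m\ge m'$. We claim that whp
\begin{equation}\label{eq:TR}
|T|\le\gamma n\quad\Longrightarrow\quad|T|\le2(R+R').
\end{equation}

Whether $v$ is safe for $\sigma$ depends only on $(G,\sigma,U_v)$. The pairs $(G,\pi X)$ and $(G,X)$ have the same law, and $h_s\le2h_{\pi s}$ outside $F_s$. Hence
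\[
\Prob(v\text{ is unmarked and not safe for }\pi X)\le2\,\Prob(v\text{ is not safe for }X)=o(1/n).
\]
So whp every unmarked vertex is safe for $\pi X$, and the same holds after the exchange.

Suppose $|T|\le\gamma n$. By Corollary~\ref{cor:expand}, at least half of the vertices of $T$ have at most $\eta L$ neighbors in $T$. Let $v$ be one of them. It is safe for $X'$, so by \eqref{eq:stable} the maximizer of $\Lambda_v^{\pi X}$ is $X'_v\ne\pi X_v$. Thus $v$ is not safe for $\pi X$, and it is marked. By symmetry it is also marked for $(X',\pi^{-1})$. Put $s=X_v$ and $t=\pi^{-1}X'_v\ne s$. Since $F_s\ne\varnothing$, we have $\pi s\ne s$, so $s$ has no twin. If $v$ were typical for both $X$ and $X'$, comparing its neighbors of $X$-label $r$ with its neighbors of $X'$-label $\pi r$ would give $p_r|Q_{sr}-Q_{tr}|\le3\eta$ for every $r$. This contradicts the choice of $\eta$. So $v$ is counted by $R$ or by $R'$, which proves \eqref{eq:TR}.

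If $m\le\sqrt L$, then whp $R+R'=0$, and the lemma follows. Suppose $m>\sqrt L$. The counts
\[
|\{v:U_v\in F_{X_v}\}|\qquad\text{and}\qquad|\{v:U_v\in F_{\pi^{-1}X'_v}\}|
\]
differ by at most $|T|$. They are binomial, with means $m$ and $n\sum_sp_sh_{\pi s}(F_s)\le m/2$. So whp $|T|\ge m/4$ by Chebyshev's inequality, while $2(R+R')<m/4$ by Markov's inequality. By \eqref{eq:TR}, whp $|T|>\gamma n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(b)]
By Lemmas~\ref{lem:rough} and~\ref{lem:gap} and a union bound over $\pi$, whp some $T_\pi$ is empty. So the estimator $X'$ achieves exact recovery, and by part (a) so does the algorithm.
\end{proof}

\subsection{Converse results}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $H$ consist of the first $\lfloor n/L^2\rfloor$ vertices, and generate the edges inside $H$ in two steps. First declare each pair \emph{open} with probability $qL/n$, independently of everything else. Then make each open pair $vw$ an edge with probability $Q_{X_vX_w}/q$. Let $I$ be the set of vertices of $H$ that lie in no open pair. A vertex of $H$ is outside $I$ with probability at most $q/L$. So whp $|I|\ge|H|/2$, and each label $r$ occurs $(p_r+o(1))n$ times outside $H$. We work on this event.

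Reveal $I$, the labels and data outside $I$, and the edges that do not meet $I$. Conditionally, the triples $(X_v,U_v,(A_{vw})_{w\notin H})$, $v\in I$, are i.i.d., and they contain all remaining observations. Their law is $p_rh_r(u)K_r(y)$, where $K_r$ is the product of the Bernoulli laws with means $Q_{rX_w}L/n$, $w\notin H$. The best probability of guessing all labels in $I$ is therefore $(1-P_e)^{|I|}$, where
\[
P_e=1-\sum_{u,y}\max_rp_rh_r(u)K_r(y)\ge\min(p_s,p_t)\sum_{u,y}\min\bigl(h_s(u)K_s(y),\,h_t(u)K_t(y)\bigr).
\]

Fix $u$ with $h_s(u)h_t(u)>0$. Apply Lemma~\ref{lem:tilt} to $f=h_s(u)K_s$ and $g=h_t(u)K_t$ on their common support, which contains $y=0$. With $a_w=Q_{sX_w}L/n$ and $b_w=Q_{tX_w}L/n$,
\[
Z(\lambda)=h_s(u)^{1-\lambda}h_t(u)^\lambda\prod_{w\notin H}\bigl[a_w^{1-\lambda}b_w^\lambda+(1-a_w)^{1-\lambda}(1-b_w)^\lambda\bigr]=n^{o(1)}\psi_u(\lambda),
\]
because each factor equals $1-(1-\lambda)a_w-\lambda b_w+a_w^{1-\lambda}b_w^\lambda+O(L^2/n^2)$. Under $\nu$ the coordinates $y_w$ are independent, have means $O(L/n)$, and vanish when $a_wb_w=0$. The function $Y$ is affine in the other coordinates, with bounded coefficients, so $\Var_\nu Y=O(L)$. These estimates are uniform in $u$ and $\lambda$. Summing over $u$ and using \eqref{eq:beta} gives $P_e\ge n^{-o(1)}\beta_{st}$.

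As $D_{s,t}<1$, there is $\epsilon>0$ with $\beta_{st}\ge n^{-1+\epsilon}$ along a subsequence. Along it $P_e|I|\to\infty$, so $\Prob(\hat X=X)\to0$ uniformly over estimators. Applying this to the $k!$ estimators $\pi\hat X$ gives $\Prob(\hat X\simeq X)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exc}]
Let $\tau$ be as in Definition~\ref{def:exc}. For each vertex $v$, draw a class $c_v$ with law $(p_c)_c$, and for every class $c$ draw a community $Y_{v,c}\in c$ with law $(p_s/p_c)_{s\in c}$, all independently. Put
\[
X_v=Y_{v,c_v},\qquad U_v=\bigl(\text{the cycle of $\tau$ containing }c_v,\ (Y_{v,c})_c\bigr),
\]
and generate $G$ from the classes $c_v$. This is a DBM with parameters $(P,\Q)$. If $s,t$ are twins, or their classes lie on different cycles, then $h_s$ and $h_t$ have disjoint supports and $D_{s,t}=\infty$. For all other $s\ne t$, \eqref{eq:sandwich} and (ii) give $D_{s,t}\ge D_+(s,t)>1$.

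Replacing every $c_v$ by $\tau c_v$ leaves $U$ unchanged and preserves the joint law of the construction. So $(G,X^*,U)$, where $X^*_v=Y_{v,\tau c_v}$, has the same law as $(G,X,U)$. By (i) there is a class $c$ such that $\tau c\ne c$ and $\tau c$ contains twins. Fix $s\in c$. Given $X$, the vertices with $X_v=s$ receive i.i.d.\ nonconstant labels $X_v^*$, so whp $X^*\not\simeq X$. Every estimator therefore satisfies
\[
2\,\Prob(\hat X\simeq X)=\Prob(\hat X\simeq X)+\Prob(\hat X\simeq X^*)\le1+o(1).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The Chernoff--TV threshold follows from two estimates for a single vertex and a weak bound on the norm of the centered adjacency matrix. Below the threshold, many conditionally independent vertices are each too uncertain for all of them to be guessed. Above it, sorting and local updates place the true labeling in a list of at most $k!$ candidates. Choosing among the candidates can fail only for exceptional parameters, and then no estimator does asymptotically better. We have not treated the boundary case $\min_{s\ne t}D_{s,t}=1$ or unknown model parameters.

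\end{document}
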